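# A maximum principle for injective maps and global inverse function theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrnes and Lindquist proved that a proper continuous map from an $n$-manifold to a connected $n$-manifold is a homeomorphism whenever it is well-connected to a family of variational problems with at most one critical point each, and that each of these problems then has an interior critical point. Their proof quotes Brouwer's theorem on invariance of domain. We give a short proof from calculus, with no fixed point theorem, degree theory or homology. Its main step is a maximum principle for continuous injective maps, obtained by evaluating one integral over a cube in two ways. We also prove their two theorems for problems constrained to the leaves of a foliation, remove a properness hypothesis from the second, and illustrate the result with the generalized moment problem.

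**Key words.** Well-connected pairs, global inverse function theorems, invariance of domain, maximum principle, foliations.

**AMS subject classifications.** Primary: 49J99, 58C15. Secondary: 26B20, 57R30, 30E05.

## 1. Introduction

Let $f:M\to N$ be a continuous map between topological manifolds of the same dimension $n\ge1$, with $N$ connected. Manifolds are taken to be nonempty, Hausdorff and without boundary. The equation

$$f(x)=y \tag{1.1}$$

is *well-posed* if it has exactly one solution for each $y\in N$ and this solution is continuous in $y$, that is, if $f$ is a homeomorphism. For this it is necessary that $f$ be *proper*: compact sets must have compact preimages.

Uniqueness for (1.1) often comes from a variational problem. Suppose that each $y\in N$ is assigned a functional $J_y:\mathcal Q_y\to\mathbb R\cup\{\infty\}$ on a subset $\mathcal Q_y$ of a topological space. The following notion is due to Byrnes and Lindquist [2].

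**Definition 1.1.** The equation (1.1) and the family $(J_y)$ are *well-connected* if, for every $y\in N$, the set $f^{-1}(y)$ can be mapped injectively into the set of interior critical points of $J_y$.

The basic theorem of [2], Theorem 2.1 below, says that (1.1) is well-posed when such a pair has $f$ proper and at most one critical point for each $J_y$. All the difficulty in the original proof lies in its citation of invariance of domain [1]. Conversely, the theorem implies invariance of domain (Remark 2.4). A simpler proof must therefore include a simpler proof of Brouwer's result.

The simplest earlier proof of that result known to us is Kulpa's [6], in the form given by Tao [11]. It has two stages. The first is a proof of Brouwer's fixed point theorem. In the second, the inverse map is extended by Tietze's theorem, and its zero is shown to be stable. This zero is then removed by a radial projection, a polynomial approximation and a perturbation, using the fact that a polynomial image of a sphere has measure zero. The other familiar short proof presupposes Borsuk's antipodal theorem [4].

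The proof given here has one stage. It uses uniform approximation by polynomials, smooth cutoff functions and Stokes' formula on a cube. Tools of this kind are already needed in calculus proofs of the fixed point theorem alone, such as that of Lax [7]. No extension theorem, null set or general position argument occurs.

Section 2 contains this proof and an account of the ideas it borrows. Section 3 treats the constrained results, Theorems 3.1 and 3.8 of [2]. In the first, the global step is classical, and our only simplification is to reduce both sets of conditions to a common one. The second follows from Section 2 under fewer hypotheses than in [2]. Section 4 applies it to a moment problem.

## 2. The problem without constraints

**Theorem 2.1** ([2, Theorem 2.1]). *Let (1.1) be well-connected to $(J_y)$. Assume that $f$ is proper and that no $J_y$ has more than one critical point. Then*

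(i) *$f$ is a homeomorphism;*

(ii) *every $J_y$ has exactly one critical point, and this point is interior.*

*Proof.* Each fiber $f^{-1}(y)$ injects into a set with at most one element, so $f$ is injective. By Lemma 2.2 below, $f$ is open. The image $f(M)$ is also closed, because $N$ is locally compact and $f(M)\cap K=f(f^{-1}(K))$ is compact for every compact $K\subset N$. As $N$ is connected, $f(M)=N$, which proves (i). Each fiber is now nonempty, so each $J_y$ has an interior critical point. This proves (ii). □

The proof only counts critical points. Hence the theorem also holds when "critical point" is replaced by "minimizer", both in its statement and in Definition 1.1.

Let $C=[-1,1]^n$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 2.2.** *A continuous injection between $n$-manifolds is open.*

*Proof.* Working in charts, it suffices to show that, for a continuous injection $f:C\to\mathbb R^n$, the set $f(C)$ contains a ball about $f(0)$. Let $2r>0$ be the distance from $f(0)$ to $f(\partial C)$. Suppose that $\|c-f(0)\|<r$ and $c\notin f(C)$. Since inversion in the unit sphere is a homeomorphism of $\mathbb R^n\setminus\{0\}$, the map

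$$u(x)=\frac{f(x)-c}{\|f(x)-c\|^2}$$

is continuous and injective on $C$. But $\|u(0)\|>1/r$, while $\|u\|<1/r$ on $\partial C$. This contradicts the next lemma. □

**Lemma 2.3** (Maximum principle). *If $u:C\to\mathbb R^n$ is continuous and injective, then*

$$\|u(0)\|\le\max_{\partial C}\|u\|.$$

*Proof.* Suppose not. After an orthogonal transformation taking $u(0)$ to the positive first axis, we have $u_1(0)>\max_{\partial C}u_1$. After a translation and a dilation, we may therefore assume that

$$u_1<0\ \text{ on }\partial C,\qquad u_1>1\ \text{ on }[-\delta,\delta]^n \tag{2.1}$$

for some $\delta\in(0,1)$. For $i=1,\dots,n$, put

$$A_i=\{x\in C\mid x_i\le-\delta\},\qquad B_i=\{x\in C\mid x_i\ge\delta\}.$$

By injectivity, the compact sets $u(A_i)$ and $u(B_i)$ are disjoint. So there are open sets $U_i,V_i$ with

$$u(A_i)\subset U_i,\qquad u(B_i)\subset V_i, \tag{2.2}$$

and a smooth function $h_i:\mathbb R^n\to\mathbb R$ equal to $0$ on $U_i$ and to $1$ on $V_i$.

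From here on we use only (2.1) and (2.2), and not injectivity. By compactness, these conditions survive uniformly small changes of $u$. By the Weierstrass approximation theorem, we may thus assume that $u$ is a polynomial map. Set

$$\eta=dh_1\wedge\dots\wedge dh_n=\psi(y)\,dy_1\wedge\dots\wedge dy_n,\qquad I=\int_C u^*\eta .$$

*First, $I=1$.* By (2.2), the function $H_i=h_i\circ u$ equals $0$ on the face $x_i=-1$ and $1$ on the face $x_i=1$. Apply Stokes' formula to $H_1\,dH_2\wedge\dots\wedge dH_n$. The faces $x_j=\pm1$ with $j\ge2$ contribute nothing, since $H_j$ is constant on each of them. Nor does the face $x_1=-1$, where $H_1=0$. Hence

$$I=\int_C dH_1\wedge\dots\wedge dH_n=\int_{C\cap\{x_1=1\}}dH_2\wedge\dots\wedge dH_n ,$$

where the face is oriented by $(x_2,\dots,x_n)$. The last integral has the same form as the first, in one dimension less. Repeating the step gives

$$I=H_n(1,\dots,1,1)-H_n(1,\dots,1,-1)=1 .$$

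*Second, $I=0$.* Choose a smooth function $\chi$ on $\mathbb R$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$, and define

$$\gamma=\Big(\int_0^{y_1}\chi(t)\,\psi(t,y_2,\dots,y_n)\,dt\Big)\,dy_2\wedge\dots\wedge dy_n .$$

Then $d\gamma=\chi(y_1)\,\eta$, and $\gamma$ vanishes where $y_1\le0$. If $x\in[-\delta,\delta]^n$, then $\chi(u_1(x))=1$ by (2.1). Any other $x\in C$ lies in some $A_i$ or $B_i$, so that $dh_i$, and with it $\eta$, vanishes at $u(x)$. Thus $u^*\eta=u^*d\gamma$ on all of $C$. Since $u_1<0$ on $\partial C$, Stokes' formula yields

$$I=\int_{\partial C}u^*\gamma=0 .$$

This contradiction proves the lemma. □

The proof of Theorem 2.1 is now complete.

The ingredients have precedents. The passage from Lemma 2.3 to Lemma 2.2 imitates the classical proof that a nonconstant holomorphic function $f$ is open, in which a maximum estimate is applied to $1/(f-c)$; see [10]. The map $(h_1,\dots,h_n)$ is a coarse substitute for the approximate inverse in [6, 11], where an omitted value $c$ is likewise the source of the contradiction. Separating the opposite faces of a cube is a standard device of dimension theory; see [9]. Constructing a primitive by integration in one variable is the device used by Lax [7]. Finally, $I$ is an integral of the kind used in Heinz's definition of the degree (see [8]), and its two evaluations stand in for the product formula for degrees. What we believe to be new is their combination into a direct proof.

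**Remark 2.4.** Theorem 2.1 in turn implies invariance of domain. Let $f:C\to\mathbb R^n$ be a continuous injection, and let $W$ be the component of $\mathbb R^n\setminus f(\partial C)$ containing $f(\operatorname{int}C)$. The restriction $f:\operatorname{int}C\to W$ is proper, and it is well-connected to $J_y(q)=q^2$ on $\mathbb R$. So $f(\operatorname{int}C)$ is the open set $W$.

## 3. Problems constrained to the leaves of a foliation

Now let $L$, $M$ and $N$ be connected smooth manifolds of dimensions $\ell$, $n+\ell$ and $n$. Let $f:M\to N$ be smooth, and let $g:M\to L$ be a submersion with nonempty connected fibers $M_a=g^{-1}(a)$. These fibers are the leaves of a foliation $\mathcal F_1$. Write $f^a$ for the restriction of $f$ to $M_a$, and $g^b$ for the restriction of $g$ to $f^{-1}(b)$. The constrained equation is

$$f^a(x)=b. \tag{3.1}$$

For the first theorem, $N$ is an open subset of $(\mathbb R^n)^*$. On each leaf we fix smooth functions $x_1,\dots,x_n$ with everywhere independent differentials, for instance global coordinates. With $d_1$ denoting the exterior derivative along the leaf, put

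$$\omega_b=\sum_{i=1}^n(f^a_i-b_i)\,d_1x_i,\qquad \operatorname{Jac}f^a=\big[\partial f_i^a/\partial x_j\big].$$

**Theorem 3.1** ([2, Theorem 3.1]). *Assume that $N$ is diffeomorphic to $\mathbb R^n$ and that every $f^a$ is proper. Then the conditions*

(i) *$M_a$ is diffeomorphic to $\mathbb R^n$,*

(ii) *$\omega_b=d_1J_b$ for some $J_b:M_a\to\mathbb R$,*

(iii) *all critical points of $J_b$ are nondegenerate,*

*hold for all $a\in L$ and $b\in N$ if and only if the conditions*

(i)′ *$f$ is a submersion, and the foliation $\mathcal F_2$ by the components of its fibers is transverse to $\mathcal F_1$,*

(ii)′ *$d_1\omega_0=0$ on $M_a$,*

(iii)′ *$\operatorname{Jac}f^a$ is invertible at some point of $M_a$,*

*hold for all $a\in L$. In that case each $f^a$ is a diffeomorphism, and each $J_b$ has exactly one critical point.*

*Proof.* Consider the condition

$$\operatorname{Jac}f^a(x)\ \text{ is invertible for all } a\in L \text{ and } x\in M_a. \tag{3.2}$$

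This matrix represents the restriction of $Df(x)$ to $T_xM_a$. It is invertible exactly when $Df(x)$ is onto with kernel complementary to $T_xM_a$. So (3.2) is equivalent to (i)′. When (ii) holds, the critical points of $J_b$ are the solutions of (3.1), and the Hessian there is $\operatorname{Jac}f^a$. Every $x\in M_a$ is critical for $b=f^a(x)$, so (3.2) is then also equivalent to (iii).

Each set of conditions therefore implies (3.2), which we now assume. By Lemma 3.2 below, $f^a$ is a diffeomorphism onto $N\cong\mathbb R^n$. Hence (i), (i)′ and (iii)′ hold, and (ii) implies (iii). It remains to compare (ii) and (ii)′. These are equivalent, because $\omega_0-\omega_b=d_1\sum b_ix_i$ is exact and a 1-form on $M_a\cong\mathbb R^n$ is exact if and only if it is closed. The only critical point of $J_b$ is $(f^a)^{-1}(b)$. □

The lemma just used is the case of Hadamard's theorem needed here. We include the classical proof by Ważewski's differential equation; see [5] for its history.

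**Lemma 3.2.** *Let $X$ be a connected smooth manifold. A proper local diffeomorphism $\varphi:X\to\mathbb R^n$ is a diffeomorphism.*

*Proof.* After a translation, $\varphi(x^0)=0$ for some $x^0\in X$. For $y\in\mathbb R^n$, the solution of

$$\dot x=D\varphi(x)^{-1}y,\qquad x(0)=x^0,$$

satisfies $\varphi(x(t))=ty$. For $0\le t\le 1$ it is confined to the compact preimage of the segment from $0$ to $y$, so it exists up to $t=1$. The map $s(y)=x(1)$ is smooth, and $\varphi\circ s=\mathrm{id}$. Its image is open, since $Ds$ is invertible. Its image is closed, since it equals $\{x\mid s(\varphi(x))=x\}$. Thus $s$ is onto, and $s=\varphi^{-1}$. □

**Remark 3.3.** The statement of (i)′ in [2] does not say that $f$ is a submersion. The proof there uses it in this sense, identifying the tangent spaces of $\mathcal F_2$ with $\ker Df$. This reading is necessary: for $f(x,a)=x^3$ and $g(x,a)=a$ on $\mathbb R^2$, the fibers form transverse foliations and (ii)′ and (iii)′ hold, but (iii) fails.

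In the second theorem, $N$ need not be Euclidean and $J_b$ need not be a primitive of $\omega_b$.

**Theorem 3.4** (cf. [2, Theorem 3.8]). *Assume that, for each $a\in L$, the map $f^a$ is proper and (3.1) is well-connected to a family $(J_b)$ whose members have at most one critical point each. Then*

(i) *each $f^a:M_a\to N$ is a homeomorphism;*

(ii) *each $J_b$ has exactly one critical point, and this point is interior;*

(iii) *$(f,g):M\to N\times L$ is a homeomorphism;*

(iv) *each $g^b:f^{-1}(b)\to L$ is a homeomorphism;*

(v) *the fibers of $f$ are the leaves of a topological foliation $\mathcal F_2$, and each meets each leaf of $\mathcal F_1$ exactly once.*

*If, in addition, every $f^a$ is a submersion, then $(f,g)$ is a diffeomorphism and $\mathcal F_2$ is smooth. The theorem also holds with "minimizer" in place of "critical point", here and in Definition 1.1.*

*Proof.* Theorem 2.1, applied on each leaf, gives (i) and (ii). By (i), $(f,g)$ is a continuous bijection between $(n+\ell)$-manifolds, so Lemma 2.2 gives (iii). This homeomorphism carries $f^{-1}(b)$ to $\{b\}\times L$ and $M_a$ to $N\times\{a\}$, which gives (iv) and (v).

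Suppose that every $f^a$ is a submersion. A vector annihilated by $D(f,g)$ is tangent to a leaf $M_a$ and is annihilated by the invertible map $Df^a$, so it is zero. Hence the bijection $(f,g)$ is a diffeomorphism. □

Theorem 3.8 of [2] is the version for minimizers. There, (iii)–(v) are obtained under the further assumptions that $f^a$ is a submersion and $g^b$ is proper. The first assumption is needed only for smoothness, and the second is not needed at all. In particular, either set of conditions in Theorem 3.1 makes $(f,g)$ a diffeomorphism. This is Corollary 3.2 of [2], again without its hypothesis on $g^b$.

## 4. An application to the generalized moment problem

We close with the principal example of [2]. The result and the functional are due to Byrnes and Lindquist, and the properness argument is adapted from their work [2, 3].

Let $\mathfrak P$ be a finite-dimensional space of real Lipschitz functions on a compact interval of positive length. Assume that the cone $\mathfrak P_+$ of its strictly positive members is nonempty. Let $\mathfrak C_+$ be the open convex cone of all $c\in\mathfrak P^*$ with $\langle c,R\rangle>0$ for every nonzero $R\ge0$ in $\mathfrak P$. The complex problem of [2] takes this form on passing to real parts. Put $M=\mathfrak P_+\times\mathfrak P_+$, $L=\mathfrak P_+$, $N=\mathfrak C_+$, and

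$$g(P,Q)=P,\qquad \langle f(P,Q),R\rangle=\int R\,\frac PQ\,dt\quad(R\in\mathfrak P).$$

**Corollary 4.1** (cf. [2, Corollary 3.6]). *The map $(f,g)$ is a diffeomorphism from $\mathfrak P_+\times\mathfrak P_+$ onto $\mathfrak C_+\times\mathfrak P_+$. The solution $Q$ of $f(P,Q)=c$ is the unique minimizer on $\mathfrak P_+$ of*

$$J_c(Q)=\langle c,Q\rangle-\int P\log Q\,dt .$$

*Proof.* We have $dJ_c=c-f^P$, so the two problems are well-connected. The Hessian $R\mapsto\int R^2P/Q^2\,dt$ is positive definite. Hence $f^P$ is a submersion, and any critical point of $J_c$ is its unique minimizer.

By Theorem 3.4, it remains to show that $f^P$ is proper. Let $c_k=f^P(Q_k)$ converge to $c\in\mathfrak C_+$, and fix a norm on $\mathfrak P$. By compactness, there is an $\epsilon>0$ with $\langle c_k,R\rangle\ge\epsilon\|R\|$ for all $k$ and all $R\ge0$ in $\mathfrak P$. Since $\langle c_k,Q_k\rangle=\int P\,dt$, the $Q_k$ are bounded, and a subsequence converges to some $Q\ge0$. Fatou's lemma gives

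$$\int \frac{P^2}{Q}\,dt\le\lim_k\,\langle c_k,P\rangle<\infty.$$

If $Q(t_0)=0$, then $Q(t)\le\kappa|t-t_0|$ for some $\kappa$, and the integral diverges. So $Q\in\mathfrak P_+$, and $f^P$ is proper. □
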